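# Model selection for arbitrary point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgé showed that the intensity of a Poisson process can be estimated by model selection, for a Hellinger type loss, without any assumption on that intensity. We remove the assumption that the process is Poisson. From one realization of an arbitrary point process with finite mean, we estimate its Papangelou conditional intensity and prove nonasymptotic oracle inequalities of the same form. No stationarity, mixing, Markov or high-temperature condition is required. We first treat linear models of local functions, with a universal constant and no logarithmic loss, and then pair interactions of unlimited range, hard cores included. Tests with exponentially small errors need not exist in this generality, and we replace them by a maximal inequality that holds under every law. As an application, a smooth pair interaction of infinite range is estimated adaptively at the minimax rate, at any activity.

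## 1. Introduction

A spatial point pattern is usually observed only once, and its points usually interact. The theory of Birgé [9] needs no assumption on the intensity, but it rests on the independence properties of the Poisson process. We show here that independence can be dispensed with. The structural conditions are placed on the models, which the statistician chooses, and the true law enters the risk bounds only through its distance to those models. The bounds therefore hold under long-range dependence and across phase transitions. As in [9], the estimators are theoretical constructions and we make no claim about their computational cost.

### 1.1. The basics of conditional intensities

Let $\lambda$ be a finite measure on a standard Borel space $\mathcal X$, and let $\Omega$ be the set of finite configurations of points of $\mathcal X$, multiplicities being allowed. We write $\xi+x$ and $\xi-x$ for the addition and the removal of a point. A *point process* is a random element $\boldsymbol X$ of $\Omega$ with $\mathbb E[\boldsymbol X(\mathcal X)]<\infty$, and a *law* is the distribution $P$ of such a process. Its reduced Campbell measure is the finite measure $M_P$ on $\mathcal X\times\Omega$ given by

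$$\int\varphi\,dM_P=\mathbb E\sum_{x\in\boldsymbol X}\varphi(x,\boldsymbol X-x).$$

It has a Lebesgue decomposition

$$M_P=f^2\cdot(\lambda\otimes P)+M_P^\perp,\qquad f\ge0.\tag{1.1}$$

The function $f^2(x,\xi)$ is the *Papangelou conditional intensity*, that is, the intensity at $x$ given the other points. When $M_P^\perp=0$, (1.1) is the Georgii–Nguyen–Zessin formula [23], through which Gibbs processes are specified. For a Poisson process with mean measure $s\cdot\lambda+\mu^\perp$, one has $f=\sqrt s$ and $M_P^\perp=\mu^\perp\otimes P$.

### 1.2. The loss function

We estimate the function $x\mapsto f(x,\boldsymbol X)$ in $\mathbb L_2(\lambda)$. Let $H^2(\mu,\nu)=\frac12\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ be the squared distance between finite measures used in [9]. The quality of a bounded candidate $t(x,\xi)\ge0$ is measured by

$$I(P,t)=2H^2\big(M_P,\;t^2\cdot(\lambda\otimes P)\big)=\mathbb E\int(f-t)^2(x,\boldsymbol X)\,d\lambda(x)+M_P^\perp(\mathcal X\times\Omega).\tag{1.2}$$

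If $\boldsymbol X$ is Poisson and $t$ does not depend on $\xi$, this is twice the squared Hellinger loss of [9]. We omit the arguments $(x,\boldsymbol X)$ when no confusion is possible.

### 1.3. Model selection with local models

Fix a symmetric measurable relation on $\mathcal X$, and let $V_x$ be the set of neighbours of $x$. A function $t(x,\xi)$ is *local* if it depends on $\xi$ only through its restriction to $V_x$. It may involve interactions of any order and any sign, and $t^2$ need not be the conditional intensity of any process. Given $\rho>0$, set

$$\omega(x,\xi)=\big[1+\rho\lambda(V_x)+\xi(V_x)\big]^{-1}.$$

Throughout the paper, $\mathcal M$ is a countable set, and *weights* are numbers $\Delta_m\ge0$ with $\sum_{m\in\mathcal M}e^{-\Delta_m}\le1$.

**Theorem 1.** *Let $\{S_m,\ m\in\mathcal M\}$ be linear spaces of local functions, with finite dimensions $D_m\ge1$ and weights $\Delta_m$. There is an estimator $\hat f$ such that, for every point process $\boldsymbol X$,*

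$$\mathbb E\int(f-\hat f)^2\omega\,d\lambda\le C\left[\int\omega\,dM_P^\perp+\inf_{m\in\mathcal M}\left\{\inf_{t\in S_m,\ t^2\le\rho}\mathbb E\int(f-t)^2\omega\,d\lambda+D_m+\Delta_m\right\}\right],\tag{1.3}$$

*where $C$ is a universal constant.*

The function $f$ is assumed neither local nor bounded. For the empty relation, $\omega=1$ and $\rho$ can be taken as large as we wish. For a Poisson process, (1.3) is then the quadratic risk bound of Theorem 1 in [9], with bounded approximants. Section 2 shows that the factor $\omega$ cannot be omitted in general.

### 1.4. Model selection with pair interactions of unlimited range

Many standard models are not local. Moreover, the estimator of Theorem 1 need not belong to any of the models, whereas one often wants to recover the interaction itself. Our second result addresses both points.

Fix a measurable set $\Omega_0\subset\Omega$ of *admissible* configurations, stable under the removal of points. For $A\ge1$, let $\Theta(A)$ be the set of pairs $\theta=(a,g)$, where $a:\mathcal X\to[0,A]$, the function $g:\mathcal X^2\to[0,A]$ is symmetric, and, for all $x$,

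$$\int|1-g(x,y)|\,d\lambda(y)\le A,\qquad\prod_{y\in\xi}\big(g(x,y)\vee1\big)\le A\quad\text{for all }\xi\in\Omega_0.\tag{1.4}$$

We put $t_\theta(x,\xi)=a(x)\prod_{y\in\xi}g(x,y)$. This corresponds to the activity $a^2$ and the pair potential $-2\log g$, which may be infinite.

For repulsive models, where $g\le1$, we take $\Omega_0=\Omega$, so that $\boldsymbol X$ is completely arbitrary. Other choices of $\Omega_0$ accommodate attraction. Examples are hard-core configurations in $\mathbb R^d$ with an integrable, radially decreasing bound on the attractive tail, and Ising models on a finite set with bounded fields and interaction sums. No smallness of $A$ is required. In particular, the Ising ferromagnet and the two-type Widom–Rowlinson model are covered on both sides of their phase transitions.

**Theorem 2.** *Let $\theta_m=(a_m,g_m)$, $m\in\mathcal M$, be elements of $\Theta(A)$ with weights $\Delta_m$. There is a randomized selection rule $\hat m$ such that, for every point process $\boldsymbol X$ with values in $\Omega_0$ and every $m\in\mathcal M$,*

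$$\begin{aligned}\mathbb E\int(f-t_{\theta_{\hat m}})^2d\lambda+\mathbb E\iint(g_{\hat m}-g_m)^2(x,y)\,a_m^2(x)a_m^2(y)\,d\lambda(x)\,d\lambda(y)&\\ \le C(A)\big[I(P,t_{\theta_m})+\Delta_m+1\big].&\end{aligned}\tag{1.5}$$

*The constant $C(A)$ depends on $A$ only.*

The constant depends neither on the size of the window nor on the range of the interactions. Non-integrable potentials, such as the Coulomb potential, are not covered.

### 1.5. Estimation for interacting points, a brief review

For Poisson processes, oracle inequalities go back to Reynaud-Bouret [24] for the $\mathbb L_2$-loss and to Birgé [9] for the Hellinger loss. The latter approach was continued by Baraud [5], Sart [25] and Baraud and Romon [7]. When the data are ordered in time, martingales can replace independence, as in [1].

For Gibbs point processes, the available theory is mainly parametric and asymptotic. Jensen and Künsch [19] proved the asymptotic normality of pseudo-likelihood estimators without a mixing condition. Coeurjolly and Lavancier [12] treated infinite range, Dereudre and Lavancier [15] the consistency of maximum likelihood, and Ba and Coeurjolly [2] a diverging number of parameters. Nonparametric estimators of pair potentials were proposed in [16, 18], and cross-validation by thinning in [13].

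The closest nonasymptotic results concern a single sample from an Ising model. They begin with Chatterjee [10]. Dagan, Daskalakis, Dikkala and Kandiros [14] bound the Frobenius error by a metric entropy, at any temperature, when the true law is an Ising model with bounded interaction sums. Theorem 2 gives a bound of this kind on a general space, with unbounded potentials, and under an arbitrary true law. We know of no earlier Hellinger oracle inequality for conditional intensities that holds for all point processes.

Several of our tools are borrowed. The tests are variants of those of [5], and the selection criterion is that of [6]. The proof of Theorem 1 combines the dummy points of [3] with Besag's coding method [8]. The idea of conditioning on most of the data in order to weaken the interaction is used in [14]. The proof of our maximal inequality combines exponential weights, which Leung and Barron [22] used together with Stein's identity, with the IMS localization method for Schrödinger operators [26]. Related concentration results are in [11, 17].

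### 1.6. An overview of the paper

Section 2 shows why the models must have some structure. Section 3 states the maximal inequality, describes the selection rule and proves Theorem 1. Section 4 proves Theorem 2, and Section 5 gives applications to adaptive estimation. The maximal inequality, on which both theorems rest, is proved in Section 6.

## 2. Lower bounds

In the Poisson case, choosing between two intensities costs a bounded risk. This fails for conditional intensities. In both examples below, $\lambda$ is nonatomic, $\mathcal X$ is divided into cells, and $V_x$ is the cell of $x$.

**Proposition 1.** *Let $L\ge2$ be an integer. In each of the two following situations, there are laws $P_0,P_1$ with $M_{P_i}^\perp=0$ and local $f_0,f_1\le1$, such that every estimator satisfies $\max_i\mathbb E_i\int(\hat f-f_i)^2d\lambda\ge L/108$.*

*(i) The cells have mass $L$, and $\int\sup_\xi|f_i(x,\xi+y)-f_i(x,\xi)|\,d\lambda(y)\le2$ for all $x$.*

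*(ii) The cells have mass $1$, and $f_0(x,\xi)=f_1(x,\xi)$ whenever $\xi(V_x)<L$.*

*Proof.* The sum of the two risks is at least

$$\frac12\iint(f_0-f_1)^2\,d\lambda\,d(P_0\wedge P_1).\tag{2.1}$$

(i) Take $L^2$ cells. Let $P_0$ be Poisson with mean measure $\lambda/4$, and let $dP_1/dP_0$ be proportional to $\exp(-2O/L)$, where $O$ is the number of cells containing an odd number of points. Then $f_0=1/2$ and $f_1=e^{\pm1/L}/2$. The stated integral is therefore at most $L\sinh(1/L)\le2$, and $\int(f_0-f_1)^2d\lambda\ge L/9$.

The cells are independent. In each of them the Hellinger affinity is $\mathbb E[Y]/\sqrt{\mathbb E[Y^2]}$ for some variable $Y\in[e^{-1/L},1]$. By Kantorovich's inequality, it is at least $1/\cosh(1/(2L))\ge e^{-1/(8L^2)}$. Hence $P_0\wedge P_1$ has mass at least $e^{-1/4}/2\ge1/3$, and (2.1) is at least $L/54$.

(ii) Let $p=e^{-1}/L!$ and take $n=\lceil L/p\rceil$ cells. Let $P_0$ be Poisson with mean measure $\lambda$, and let $P_1$ be $P_0$ conditioned on no cell having more than $L$ points. Then $f_0=1$ and $f_1=\mathbb 1_{\xi(V_x)<L}$. The conditioning event has probability at least $(1-p/L)^n\ge e^{-2}$, so that $P_0\ge e^{-2}P_1$. Under $P_1$, the expected number of cells with $L$ points is at least $np\ge L$. Hence (2.1) is at least $e^{-2}L/2$. □

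In both examples the right-hand side of (1.3) is bounded, while the unweighted risk is at least of order $L$, which is the order of $1/\omega$ where the two candidates differ. Example (i) also shows that the pair structure in Theorem 2 cannot be replaced by a mere bound on the total influence of the other points.

## 3. Selection based on residuals

### 3.1. Some notations and elementary facts

We write $\nabla_yG(\xi)=G(\xi+y)-G(\xi)$. Given $P$ and $t$, the measure $\mathcal R=(f-t)^2\cdot(\lambda\otimes P)+M_P^\perp$ has total mass $I(P,t)$. Since $f^2-t^2=(f-t)^2+2t(f-t)$, we have, for $|\varphi|\le B$ and $\eta>0$,

$$\left|\mathbb E\sum_{x\in\boldsymbol X}\varphi(x,\boldsymbol X-x)-\mathbb E\int\varphi t^2d\lambda\right|\le\eta\,\mathbb E\int\varphi^2t^2d\lambda+(B+\eta^{-1})I(P,t).\tag{3.1}$$

Since $f^2\le2t^2+2(f-t)^2$, we also have, for $\varphi\ge0$,

$$\mathbb E\sum_{x\in\boldsymbol X}\varphi(x,\boldsymbol X-x)\le2\,\mathbb E\int\varphi t^2d\lambda+2\int\varphi\,d\mathcal R.\tag{3.2}$$

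If $P$ is carried by $\Omega_0$, only the values of $\varphi$ and $t$ on $\mathcal X\times\Omega_0$ matter.

We use two standard properties of $H$.

- **(H1)** If $K$ is a sub-Markov kernel with total mass function $p$, then $H(\mu K,\nu K)\le H(p\cdot\mu,p\cdot\nu)$.
- **(H2)** The squared distance between $\pi(dw)\mu_w(dz)$ and $\pi(dw)\nu_w(dz)$ is $\int H^2(\mu_w,\nu_w)\,d\pi(w)$.

### 3.2. A maximal inequality valid under every law

The key result of [9] is the existence of tests between balls with exponentially small errors. This cannot be extended to our setting. Indeed $I(P,t)$ is convex in $P$, so a ball around $t$ contains mixtures that give a fixed positive weight to the alternative. A union bound over the candidates is therefore unavailable. The next theorem replaces it, using expectations only.

**Theorem 3.** *Let $t\ge0$ be bounded on $\mathcal X\times\Omega_0$. Let $G_m$, $m\in\mathcal M$, be functions on $\Omega$ with $|\nabla_yG_m(\xi)|\le B$ for all $y\in\mathcal X$ and $\xi\in\Omega_0$, and set*

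$$\Gamma_m(\xi)=\int\big(\nabla_yG_m(\xi)\big)^2\,t^2(y,\xi)\,d\lambda(y).$$

*Assume that there are $\gamma,K>0$ such that, for every $m$ and every law $Q$ on $\Omega_0$,*

$$\mathbb E_Q[G_m+\gamma\Gamma_m]\le K\,I(Q,t).\tag{3.3}$$

*Let $\beta=B^{-1}\wedge\sqrt{\gamma/(8K)}$. Then, for all weights $\Delta_m$ and every law $P$ on $\Omega_0$,*

$$\mathbb E_P\sup_{m\in\mathcal M}\big[G_m-\Delta_m/\beta\big]\le2K\,I(P,t).$$

We first apply it to the residuals, in the sense of [4],

$$R_\theta(\varphi,\xi)=\sum_{x\in\xi}\varphi(x)-\int\varphi(x)\,t_\theta^2(x,\xi)\,d\lambda(x).$$

**Proposition 2.** *Let $\theta=(a,g)\in\Theta(A)$, $\eta>0$ and $\varphi_m:\mathcal X\to[-A,A]$. There is a constant $C=C(A,\eta)$ such that, for all weights $\Delta_m$ and every law $P$ on $\Omega_0$,*

$$\mathbb E\sup_m\left[R_\theta(\varphi_m,\boldsymbol X)-\eta\int\varphi_m^2a^2d\lambda-C\Delta_m\right]\le C\,I(P,t_\theta).$$

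*Proof.* Put $\sigma_m^2=\int\varphi_m^2a^2d\lambda$ and $G_m=R_\theta(\varphi_m,\cdot)-\eta\sigma_m^2$. Since $t_\theta\le Aa$ on $\Omega_0$, (3.1) gives $\mathbb E_QG_m\le-\eta\sigma_m^2/2+C\,I(Q,t_\theta)$. Moreover,

$$\nabla_yG_m(\xi)=\varphi_m(y)+\int\varphi_m(x)\,t_\theta^2(x,\xi)\big(1-g^2(x,y)\big)\,d\lambda(x).\tag{3.4}$$

The kernel $|1-g^2|$ is symmetric, and its integrals in either variable are at most $A(1+A)$. By Schur's test, this number also bounds its norm as an operator on $\mathbb L_2(\lambda)$. Thus $|\nabla_yG_m|\le C$ and $\Gamma_m\le C\sigma_m^2$, and Theorem 3 applies. □

### 3.3. The selection rule

Consider a countable set of candidates $i$, penalties $\mathrm{pen}(i)$, and statistics $T(i,j)=-T(j,i)$. Following [6], set

$$\mathrm{crit}(i)=\mathrm{pen}(i)+\sup_j\,[T(i,j)-\mathrm{pen}(j)]\ge0.$$

Let $\hat\imath$ be the first candidate, in a fixed enumeration, such that $\mathrm{crit}(\hat\imath)\le\inf_i\mathrm{crit}(i)+1$.

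**Lemma 1.** *Suppose that, for some $i$, some real $\Xi$ and some $\ell_j\ge0$, we have $T(i,j)\le-\ell_j+\mathrm{pen}(j)+\Xi$ for all $j$. Then $\ell_{\hat\imath}\le2\Xi+2\,\mathrm{pen}(i)+1$.*

*Proof.* We have $\mathrm{crit}(i)\le\mathrm{pen}(i)+\Xi$. On the other hand,
$$\mathrm{crit}(\hat\imath)\ge\mathrm{pen}(\hat\imath)-T(i,\hat\imath)-\mathrm{pen}(i)\ge\ell_{\hat\imath}-\Xi-\mathrm{pen}(i).\qquad\square$$

### 3.4. Proof of Theorem 1

Replacing $\lambda$ by $\rho\lambda$, we may assume that $\rho=1$.

#### 3.4.1. Reduction to a finite set

Let $\boldsymbol Y$ be an independent Poisson process of *dummy points*, with mean measure $\lambda$. Give the points of $\boldsymbol X+\boldsymbol Y$ independent uniform marks in $[0,1]$, which makes them distinct. Let $J$ be the set of marked points whose mark is smaller than that of every other neighbouring point. Two different points of $J$ are never neighbours.

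Let $\boldsymbol Z$ be the part of $\boldsymbol X$ that lies in $J$, and put $\boldsymbol X'=\boldsymbol X-\boldsymbol Z$. Let $W$ consist of the marked configuration $\boldsymbol X+\boldsymbol Y$, together with the origin, true or dummy, of each point outside $J$. Both $J$ and $\boldsymbol X'$ are functions of $W$. If $t$ is local, then $t(x,\boldsymbol X')$ equals $t(x,\boldsymbol X-x)$ for $x\in\boldsymbol Z$, and $t(x,\boldsymbol X)$ for $x\in J\setminus\boldsymbol Z$.

Given $W$, we view $\boldsymbol Z$ as a point process with law $P_W$ on $J$, equipped with counting measure. To $\tau\in[0,1]^J$ we associate $t_\tau(x,\zeta)=\tau_x\mathbb 1_{x\notin\zeta}$. This is the element of $\Theta(1)$ with $a=\tau$ and $g(x,y)=\mathbb 1_{x\ne y}$. We denote its residuals at $\boldsymbol Z$ by $R_\tau(\varphi)$, and the Euclidean norm of $\mathbb R^J$ by $\|\cdot\|$.

Fix $m_0\in\mathcal M$ and $t\in S_{m_0}$ with $|t|\le1$. Put

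$$v^*=\big(t(x,\boldsymbol X')\big)_{x\in J},\qquad\tau^*=v^*\vee0,\qquad b=\mathbb E\int(f-t)^2\omega\,d\lambda+\int\omega\,dM_P^\perp.$$

We claim that

$$\mathbb E\,I(P_W,t_{\tau^*})\le2b\qquad\text{and}\qquad\mathbb E\|v^*-\tau^*\|^2\le4b.\tag{3.5}$$

Consider the following sub-Markov kernel $K$. Starting from $(x,\xi)$, draw $\boldsymbol Y$, mark $\xi+\boldsymbol Y+x$ and form $J$. If $x\in J$, return $(W,x,\xi\cap J)$, the points of $\xi$ being regarded as true. Otherwise return nothing. The total mass of $K$ is

$$p(x,\xi)=\mathbb E\left[\frac1{1+\xi(V_x)+\boldsymbol Y(V_x)}\right].$$

Jensen's inequality gives $p\ge\omega$. The bounds $p\le1/(1+\xi(V_x))$ and $p\le1/\lambda(V_x)$ give $p\le2\omega$.

Let $\Phi\ge0$. By the definition of $M_P$, and by Mecke's formula for $\boldsymbol Y$ [21, Theorem 4.1],

$$\int\Phi\,d(M_PK)=\mathbb E\sum_{x\in\boldsymbol Z}\Phi(W,x,\boldsymbol Z-x),$$
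$$\int\Phi\,d\big([t_+^2\cdot(\lambda\otimes P)]K\big)=\mathbb E\sum_{x\in J\setminus\boldsymbol Z}(\tau_x^*)^2\,\Phi(W,x,\boldsymbol Z).$$

By (H2), twice the squared distance between these two measures is $\mathbb E\,I(P_W,t_{\tau^*})$. The first bound in (3.5) then follows from (H1) and $|f-t_+|\le|f-t|$.

Splitting $J$ into true and dummy points in the same way,
$$\mathbb E\|v^*-\tau^*\|^2=\int p\,t_-^2\,dM_P+\mathbb E\int p\,t_-^2\,d\lambda.$$
Each term is at most $2b$, because $t_-\le1$, and because $f$ and $t_-$ are both at most $|f-t|$ where $t<0$. This proves (3.5).

#### 3.4.2. Selection given $W$

Let $C_0$ be the constant $C(1,1/32)$ of Proposition 2, and let $c_0=1/(128C_0)$. In the subspace $\{(u(x,\boldsymbol X'))_{x\in J}:u\in S_m\}$ of $\mathbb R^J$, take a cubic lattice $S_m'$ of mesh $\sqrt{\pi/c_0}$. Every point of the subspace is within $C\sqrt{D_m}$ of $S_m'$. Since $\sum_{k\in\mathbb Z}e^{-\pi(k-z)^2}\le2$ for every real $z$,

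$$\sum_{v\in S_m'}\exp\big(-c_0\|v-y\|^2\big)\le2^{D_m}\qquad\text{for all }y\in\mathbb R^J.\tag{3.6}$$

The candidates are the pairs $(m,v)$ with $v\in S'_m$. Let $\bar v$ be the projection of $v$ on $[0,1]^J$, and set

$$\mathrm{pen}(m,v)=2C_0(\Delta_m+D_m)+\|v-\bar v\|^2/32.$$

Two candidates with projections $\tau$ and $\tau'$ are compared through

$$T=\sum_{x\in\boldsymbol Z}\psi_x-\sum_{x\in J\setminus\boldsymbol Z}\psi_x\Big(\frac{\tau_x+\tau'_x}2\Big)^2,\qquad\psi=\frac{\tau'-\tau}{\tau'+\tau},$$

with $0/0=0$. Let $\hat\tau$ be the projection of the candidate selected by the rule of Section 3.3.

Choose $v_0\in S'_{m_0}$ within $C\sqrt{D_{m_0}}$ of $v^*$, and put $\tau=\bar v_0$. For a competitor $(m,v)$, put $\tau'=\bar v$ and $r=\tau'-\tau$. Direct computation gives

$$T\le R_\tau(\psi)-\frac14\sum_{x\in J\setminus\boldsymbol Z}r_x^2,\qquad\|r\|^2\le R_\tau(r^2)+2\sum_{x\in J\setminus\boldsymbol Z}r_x^2.$$

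Hence $T\le2R_\tau(\varphi)-\|r\|^2/8$, where $\varphi=\psi/2+r^2/16$ satisfies $|\varphi|\le1$ and $|\varphi|\tau\le|r|$.

By (3.6), the numbers $\Delta_m+D_m+c_0\|v-\tau\|^2$ are weights. We apply Proposition 2 with these weights, conditionally on $W$, and use $\|v-\tau\|^2\le2\|v-\bar v\|^2+2\|r\|^2$. We obtain a random variable $\Xi$ such that, for all competitors,

$$T\le-\|r\|^2/32+\mathrm{pen}(m,v)+\Xi,\qquad\mathbb E[\Xi\mid W]\le C\,I(P_W,t_\tau).$$

Now $\|\tau-\tau^*\|^2\le CD_{m_0}$, so that $I(P_W,t_\tau)\le2I(P_W,t_{\tau^*})+CD_{m_0}$. Also $\|v_0-\bar v_0\|^2\le2\|v^*-\tau^*\|^2+CD_{m_0}$. Lemma 1 and (3.5) therefore give

$$\mathbb E\|\hat\tau-\tau^*\|^2\le C(b+D_{m_0}+\Delta_{m_0}).\tag{3.7}$$

#### 3.4.3. From the dummy points to the whole space

For $x\in\mathcal X$, run the preceding procedure with $\boldsymbol Y+x$ in place of $\boldsymbol Y$, and define

$$\hat f(x)=\mathbb E[\hat\tau_x\mid\boldsymbol X,\ x\in J].$$

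The expectation is over the dummy points and the marks only, so $\hat f$ is an estimator. The event $x\in J$ has conditional probability $p(x,\boldsymbol X)$. By Mecke's formula and Jensen's inequality,

$$\mathbb E\|\hat\tau-\tau^*\|^2\ge\mathbb E\sum_{x\in J\setminus\boldsymbol Z}\big(\hat\tau_x-t_+(x,\boldsymbol X)\big)^2\ge\mathbb E\int(\hat f-t_+)^2p\,d\lambda.$$

Since $p\ge\omega$ and $\mathbb E\int(f-t_+)^2\omega\,d\lambda\le b$, (1.3) follows from (3.7). □

## 4. Pair interactions: proof of Theorem 2

When the range is unlimited, no conditioning makes the remaining points non-interacting. We instead hold out a small fraction of the points. In the test function, we replace them by a second copy of another fraction of the same size. This preserves the cumulative effect of the many weak interactions, which deleting the points would distort.

In this section, $C$ denotes constants that depend only on $A$.

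### 4.1. The tests

Let $\varepsilon\in(0,1/4]$ be a number to be fixed later. Give the points independent marks $0,1,2$ with probabilities $1-2\varepsilon,\varepsilon,\varepsilon$. The marked process has a law $P^*$ on the configurations of $\mathcal X^*=\mathcal X\times\{0,1,2\}$. We equip $\mathcal X^*$ with the product $\lambda^*$ of $\lambda$ and the distribution of the marks. Functions on $\mathcal X$, and admissibility, are extended by ignoring the marks. We write $\xi_i$ for the part of $\xi$ with mark $i$.

Let $\theta=(a,g)$ and $\theta'=(b,h)$ belong to $\Theta(A)$, and put $t=t_\theta$ and $u=t_{\theta'}$. By (H1), $I(P^*,t)\le I(P,t)$. For $x\in\mathcal X$, define

$$r=(u-t)(x,\xi),\qquad\tilde r=(u-t)(x,\xi_0+2\xi_1),$$
$$t^\circ=t(x,\xi_0+\xi_1),\qquad u^\circ=u(x,\xi_0+\xi_1).$$

The function $\psi=\tilde r/(t^\circ+u^\circ)$, with $0/0=0$, is bounded by $A$ and does not depend on $\xi_2$. Our statistic is

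$$T(\theta,\theta')=\sum_{x\in\boldsymbol X_2}\psi(x)-\varepsilon\int\psi\,\Big(\frac{t+u}2\Big)^2(x,\boldsymbol X)\,d\lambda(x).$$

It is antisymmetric in $(\theta,\theta')$. To bound it, put $w=\prod_{y\in\xi_2}(g\wedge h\wedge1)(x,y)$ and $q=(1-w)\tilde r$, and let

$$F_1(\xi)=\int\tilde r^2\,d\lambda,\qquad F_2(\xi)=\int\big[(r-\tilde r)^2+q^2\big]d\lambda.$$

Where $t^\circ+u^\circ=0$, both $r$ and $\tilde r$ vanish. Elsewhere,
$$\psi\Big[\Big(\frac{t+u}2\Big)^2-t^2\Big]=\kappa\,r\tilde r,\qquad\kappa=\frac{3t+u}{4(t^\circ+u^\circ)}\in[w/4,A].$$
It follows that

$$\kappa\,r\tilde r\ge\frac{\tilde r^2}4-A|\tilde r|\big(|q|+|r-\tilde r|\big)\ge\frac{\tilde r^2}8-4A^2\big[q^2+(r-\tilde r)^2\big].$$

Consequently,

$$T(\theta,\theta')\le R-\frac\varepsilon8F_1+4\varepsilon A^2F_2,\qquad R=\sum_{x\in\boldsymbol X_2}\psi(x)-\varepsilon\int\psi\,t^2d\lambda.\tag{4.1}$$

### 4.2. Inequalities in expectation

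In view of Theorem 3, we now let $\boldsymbol X$ have an *arbitrary* law $Q$ on admissible marked configurations. Its marks need not be independent. We write $I=I(Q,t)$. The constants in this subsection do not depend on $\varepsilon$.

Put $\delta=h-g$ and $c=|1-g|+|1-h|$. Then $|\delta|\le c\le2A$, and the integrals of $c$ in either variable are at most $2A$. By Schur's test, $c$ defines an operator of norm at most $2A$ on $\mathbb L_2$.

Let $\nu=a^2\cdot\lambda$ and $\nu^*=a^2\cdot\lambda^*$. For a kernel $k$ on $\mathcal X\times\mathcal X^*$ and a function $v(x,\xi)$, set

$$\|k\|_\nu^2=\iint k^2\,d\nu\,d\nu^*,\qquad N=\|\delta\|_\nu,$$
$$\|v\|^2=\mathbb E\int v^2d\lambda,\qquad\|\nabla v\|^2=\mathbb E\iint\big(\nabla_yv(x,\boldsymbol X)\big)^2d\lambda(x)\,d\nu^*(y).$$

We only meet admissible configurations, possibly with one point added and the points of mark $1$ doubled. On these, all partial products of $g$ and $h$ are at most $C$, and $t\le Ca$. The pair structure gives the identity

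$$r(x,\xi+y)=h(x,y)\,r(x,\xi)+\delta(x,y)\,t(x,\xi).\tag{4.2}$$

It implies, for $v=r$ and for $v=\tilde r$,

$$|\nabla_yv|\le Cc(x,y),\qquad|v(x,\xi+y)|\le C\big(|v(x,\xi)|+a(x)|\delta(x,y)|\big).\tag{4.3}$$

**Lemma 2.** *Let $|k|\le2c$ and $L\ge1$, and put*
$$R_k(x,\xi)=\sum_{y\in\xi}k(x,y)-\int k(x,y)\,t^2(y,\xi)\,d\lambda^*(y).$$

*(i) If $|v|\le L$ and $0<\eta\le1$, then*

$$\begin{aligned}\left|\mathbb E\int avR_k\,d\lambda-\mathbb E\iint a(x)k(x,y)\nabla_yv(x,\boldsymbol X)\,t^2(y,\boldsymbol X)\,d\lambda(x)\,d\lambda^*(y)\right|&\\ \le\eta\big(\|v\|^2+\|\nabla v\|^2\big)+C(L+\eta^{-1})I.&\end{aligned}$$

*(ii) The quantity $\Lambda_L=\mathbb E\int\big(R_k^2\wedge L|R_k|\big)d\nu$ is at most $C(\|k\|_\nu^2+LI)$.*

*Proof.* The left-hand side of (i) is that of (3.1) for
$$\varphi(y,\xi)=\int a(x)k(x,y)\,v(x,\xi+y)\,d\lambda(x).$$
We have $|\varphi|\le CL$. Write $v(x,\xi+y)=v+\nabla_yv$, and apply Schur's test to the first term and the Cauchy–Schwarz inequality to the second. This gives $\mathbb E\int\varphi^2t^2d\lambda^*\le C(\|v\|^2+\|\nabla v\|^2)$, and (i) follows.

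For (ii), take $v=a\,\chi(R_k)$, where $\chi$ is the projection on $[-L,L]$. Then $|v|\le AL$, $\mathbb E\int avR_k\,d\lambda=\Lambda_L<\infty$ and $\|v\|^2\le\Lambda_L$. As in (3.4),

$$|\nabla_yR_k(x,\xi)|\le|k(x,y)|+C\int|k(x,z)|\,a(z)\,c(z,y)\,d\lambda^*(z).$$

Hence $\|\nabla v\|\le C\|k\|_\nu$, and the double integral in (i) is at most $C\|k\|_\nu\|\nabla v\|\le C\|k\|_\nu^2$. We conclude by taking $\eta=1/2$. □

The next lemma says that a difference between the pair functions must show in the conditional intensities.

**Lemma 3.** $N^2\le C(\|r\|^2+I)$.

*Proof.* We bound from both sides the quantity

$$S=\mathbb E\iint\delta^2(x,y)\,a(x)\,t(x,\boldsymbol X)\,t^2(y,\boldsymbol X)\,d\lambda(x)\,d\lambda(y).$$

*Lower bound.* Fix $x$ and $y$, and let
$$j(z)=1-\big(g(x,z)\wedge1\big)\big(g(y,z)\wedge1\big)^2.$$
Then $0\le j\le1$ and $j(z)\le c(x,z)+2c(y,z)$. For $0\le s\le1$, put $\Phi(s)=\mathbb E\prod_{z\in\boldsymbol X}(1-sj(z))$. By (3.2),

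$$-\Phi'(s)=\mathbb E\sum_{z\in\boldsymbol X}j(z)\prod_{z'\in\boldsymbol X-z}\big(1-sj(z')\big)\le C\Phi(s)+2\int j\,d\mathcal R.$$

Since $\Phi(0)=1$, we get $\Phi(1)\ge e^{-C}-2\int j\,d\mathcal R$. Moreover $S\ge\iint\delta^2\,\Phi(1)\,d\nu\,d\nu$, and $\iint\delta^2(x,y)\,j(z)\,d\nu(x)\,d\nu(y)\le C$ for each $z$. Therefore

$$S\ge e^{-C}N^2-CI.\tag{4.4}$$

*Upper bound.* Let $v=r\wedge(2A^2a)$. Since $r\ge-t$, we have $|v|\le|r|\wedge Ca$. We claim that, for admissible $\xi$,

$$|\nabla_yv-\delta(x,y)\,t(x,\xi)|\le Cc(x,y)\,|r(x,\xi)|.\tag{4.5}$$

If $r(x,\xi)\le a$, then by (4.2) the truncation is inactive at $\xi$ and at $\xi+y$, so the left-hand side equals $|(h-1)r|$. If $r(x,\xi)>a$, then $t\le Ar$, and both $|\nabla_yv|\le|\nabla_yr|$ and $|\delta t|$ are at most $Cc|r|$. This proves (4.5).

It follows that $\|\nabla v\|^2\le C(N^2+\|r\|^2)$, and that the double integral of Lemma 2(i), with $k=\delta$, is at least $S-CN\|r\|$. Distinguishing the cases $|R_\delta|\le L$ and $|R_\delta|>L$, we also have

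$$\mathbb E\int a|vR_\delta|\,d\lambda\le\|r\|\sqrt{\Lambda_L}+C\Lambda_L/L.$$

Both parts of Lemma 2 now give, for all $L\ge1$ and $0<\eta\le1$,

$$S\le C\|r\|\sqrt{N^2+LI}+C(L^{-1}+\eta)N^2+C\|r\|^2+C\eta^{-1}I.$$

Choose $L$ and $\eta$, depending only on $A$, so that the coefficient of $N^2$ in the second term is at most half of that in (4.4). The result follows by Young's inequality. □

**Lemma 4.** $\mathbb EF_2\le C\varepsilon\big(\|r\|^2+\|\tilde r\|^2+N^2\big)+CI$.

*Proof.* Put $g_{(i)}=\prod_{y\in\xi_i}g(x,y)$, and define $h_{(i)}$ in the same way. Then $r=u^\circ h_{(2)}-t^\circ g_{(2)}$ and $\tilde r=u^\circ h_{(1)}-t^\circ g_{(1)}$. Hence

$$r-\tilde r=r(1-h_{(1)})-\tilde r(1-h_{(2)})+t^\circ U,\qquad U=g_{(1)}h_{(2)}-h_{(1)}g_{(2)}.$$

By telescoping the products,

$$(r-\tilde r)^2+q^2\le C\Big[r^2\sum_{y\in\xi_1}c(x,y)+\tilde r^2\sum_{y\in\xi_2}c(x,y)+a^2U^2\Big].\tag{4.6}$$

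For the first term, apply (3.2) to the bounded function
$$\varphi(y,\xi)=\mathbb 1_{\{y\text{ has mark }1\}}\int c(x,y)\,r^2(x,\xi+y)\,d\lambda(x).$$
By (4.3), the expected integral of that term is at most $C\varepsilon(\|r\|^2+N^2)+CI$. The second term is treated in the same way.

For the third, write $U=\prod p_y-\prod p_y'$ over $y\in\xi_1+\xi_2$, where $(p_y,p'_y)$ is $(g,h)(x,y)$ for mark $1$ and $(h,g)(x,y)$ for mark $2$. Call $y$ *weak* if $p_y\wedge p_y'\ge1/2$. Put $k(x,y)=\log(p_y/p_y')$ for weak points of mark $1$ or $2$, and $k=0$ otherwise. Then

$$|U|\le C\Big[1\wedge\Big|\sum_{y\in\xi}k(x,y)\Big|+\max_{y\in\xi_1+\xi_2}|\delta(x,y)|\Big].\tag{4.7}$$

This is trivial if the maximum is at least $1/4$. Otherwise, the factors of the $l$ points that are not weak are all at most $3/4$, so their two products differ by at most $l(3/4)^{l-1}\max|\delta|\le2\max|\delta|$. The two products over weak points are bounded, and the logarithm of their ratio is $\sum_yk(x,y)$. This proves (4.7).

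We have $|k|\le2|\delta|$ and $\|k\|_\nu^2\le8\varepsilon N^2$. The kernel $k$ changes sign when the marks $1$ and $2$ are exchanged, while $t^2(y,\xi)$ does not depend on the mark of $y$. The integral in the definition of $R_k$ therefore vanishes, and $\sum_yk(x,y)=R_k$. Lemma 2(ii) with $L=1$ gives
$$\mathbb E\int(1\wedge R_k^2)\,d\nu\le C(\varepsilon N^2+I).$$
Finally, (3.2) gives the same bound for $\mathbb E\sum_{y\in\boldsymbol X_1+\boldsymbol X_2}\int\delta^2(x,y)\,d\nu(x)$, which controls the maximum in (4.7). □

### 4.3. End of the proof

We have $\|\tilde r\|^2=\mathbb EF_1$ and $\|r\|^2\le2\mathbb EF_1+2\mathbb EF_2$. Lemmas 3 and 4 thus give $\mathbb EF_2\le C\varepsilon(\mathbb EF_1+\mathbb EF_2)+CI$. We can therefore fix $\varepsilon$, and then $c_1>0$, depending only on $A$, so that for every $Q$

$$5A^2\,\mathbb E_QF_2+c_1N^2\le\frac1{64}\mathbb E_QF_1+C\,I(Q,t).\tag{4.8}$$

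Put $G=5A^2F_2+c_1N^2-F_1/32$. By (4.8), $\mathbb E_QG\le-\mathbb E_QF_1/64+CI$. By (4.3) and the bound $|\nabla_yw|\le c(x,y)$,

$$|\nabla_yG|\le C\int c(x,y)\big(|r|+|\tilde r|+a(x)|\delta(x,y)|\big)\,d\lambda(x)\le C.$$

By the Cauchy–Schwarz inequality and (4.8), the corresponding function $\Gamma$ satisfies
$$\mathbb E_Q\Gamma\le C(\|r\|^2+\|\tilde r\|^2+N^2)\le C(\mathbb E_QF_1+I).$$
Hence $G$ satisfies (3.3) on the marked space, with constants depending only on $A$.

Now return to the true law $P^*$. Fix $\theta=\theta_m$, and let $\theta'=\theta_{m'}$ range over the family. Theorem 3 provides a random variable $\Xi_1$ such that

$$G\le C\Delta_{m'}+\Xi_1\quad\text{for all }m',\qquad\mathbb E\,\Xi_1\le C\,I(P,t).\tag{4.9}$$

Next, condition on $(\boldsymbol X_0,\boldsymbol X_1)$, which fixes $t^\circ$ and all the functions $\psi$. The variable $R$ in (4.1) is then the residual of $\boldsymbol X_2$ for the pair $(t^\circ,g)\in\Theta(A^2)$ and the reference measure $\varepsilon\lambda$. By (H2), applied to the restrictions of the two measures in (1.2) to points of mark $2$, the conditional discrepancy has expectation at most $I(P^*,t)$. Since $|\psi|t^\circ\le|\tilde r|$, Proposition 2 provides $\Xi_2$ such that

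$$R\le\frac\varepsilon{16}F_1+C\Delta_{m'}+\Xi_2\quad\text{for all }m',\qquad\mathbb E\,\Xi_2\le C\,I(P,t).\tag{4.10}$$

Combining (4.1), (4.9) and (4.10), we find a constant $C_2=C_2(A)$ such that, for all $m'$,

$$T(\theta_m,\theta_{m'})\le-\varepsilon\big(A^2F_2+F_1/32+c_1N^2\big)+C_2\Delta_{m'}+\varepsilon\Xi_1+\Xi_2.$$

Define $\hat m$ by the rule of Section 3.3 with $\mathrm{pen}(m')=C_2\Delta_{m'}$. This rule does not depend on $m$. Since $A^2F_2+F_1/32\ge\frac1{64}\int r^2d\lambda$, Lemma 1 bounds the expectation of $\int r^2d\lambda+N^2$, at $m'=\hat m$, by $C[I(P,t)+\Delta_m+1]$. Together with $\mathbb E\int(f-t)^2d\lambda\le I(P,t)$, this proves (1.5). □

## 5. Applications

### 5.1. Smooth functions of local statistics

Let $\Psi(x,\xi)$ be a local function with values in $[0,1]^k$. Its coordinates may be spatial covariates, a truncated distance to the nearest point, or the uncovered fraction of a ball around $x$, as in area-interaction models.

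For $m=(N,l)$, with $N\ge1$ and $l\ge0$, let $S_m$ consist of the functions $p\circ\Psi$, where $p$ is piecewise polynomial, of degree at most $l$ in each variable, on the regular partition of $[0,1]^k$ into $N^k$ cubes. Take $\Delta_m=N+l+1$.

**Corollary 1.** *Let $n=\lambda(\mathcal X)\ge1$. For every point process, every $\alpha>0$ and every $F:[0,1]^k\to[0,\sqrt\rho/2]$ with Hölder norm of order $\alpha$ at most $L$, the estimator of Theorem 1 satisfies*

$$\mathbb E\int(f-\hat f)^2\omega\,d\lambda\le C\,I(P,F\circ\Psi)+C(\alpha,k,L,\rho)\,n^{k/(2\alpha+k)}.$$

*Proof.* With $l=\lceil\alpha\rceil$, piecewise Taylor polynomials approximate $F$ uniformly within $C(\alpha,k)LN^{-\alpha}$. They are bounded by $\sqrt\rho$ once $N$ is at least some $N_0(\alpha,k,L,\rho)$. Apply (1.3) with $N=N_0\vee\lceil n^{1/(2\alpha+k)}\rceil$. □

After division by $n$, this is the usual rate for $n$ independent observations in dimension $k$, whatever the dependence between the points.

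### 5.2. Minimax estimation of a pair interaction of infinite range

Let $\mathcal X$ be a cube of volume $n\ge2$ in $\mathbb R^d$, with Lebesgue measure. Let $a\in[1/A,A]$, and let $g:\mathbb R^d\to[0,1]$ be even, with $\int(1-g)\le A$. Denote by $P_{a,g}$ the Gibbs law whose density with respect to the unit Poisson process is proportional to

$$a^{2\xi(\mathcal X)}\prod_{\{x,y\}\subset\xi}g^2(x-y).$$

For this law, $f(x,\xi)=a\prod_{y\in\xi}g(x-y)$ and $M^\perp=0$.

For $\kappa>d+\alpha$, let $\mathcal G(\alpha,\kappa,L)$ be the set of such functions $g$ for which the Hölder norm of order $\alpha$ of $1-g$ on $j+[0,1]^d$ is at most $L(1+|j|)^{-\kappa}$, for every $j\in\mathbb Z^d$.

**Corollary 2.** *Fix $A\ge1$ and a countable set of positive exponents $\alpha$. There is an estimator $\hat g$ such that, for each of these exponents, all $\kappa>d+\alpha$ and all $L>0$,*

$$\sup_{a\in[1/A,A]}\ \sup_{g\in\mathcal G(\alpha,\kappa,L)}\mathbb E\int_{\mathbb R^d}(\hat g-g)^2\le C(A,d,\alpha,\kappa,L)\,n^{-2\alpha/(2\alpha+d)}.$$

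*This rate is minimax, even when $a$ is known.*

*Proof.* *Upper bound.* By monotonicity of the classes, we may take $\kappa$ and $L$ rational, so that there are countably many classes. Fix one of them. Put $\eta=n^{-\alpha/(2\alpha+d)}$ and choose $\kappa'\in(d,\kappa-\alpha)$.

On a unit cube, a Hölder ball of radius $L'$ has entropy at most $C(L'/\eta')^{d/\alpha}$ at scale $\eta'$ in the supremum norm [20]. We use this on the cube $j$ with $\eta'=\eta(1+|j|)^{-\kappa'}$. Since $\kappa'>d$ and $(\kappa-\kappa')d/\alpha>d$, we obtain a net inside the class, with radius $C\eta$ for $\|\cdot\|_1+\|\cdot\|_2$ and log-cardinality at most $C\eta^{-d/\alpha}=Cn\eta^2$.

Take the product of this net with a grid of mesh $1/n$ for $a$. Give each element of the $i$th product the weight $i+\log(\text{cardinality})$, and apply Theorem 2 to the union of these products.

Let $(a_m,g_m)$ be an element of the relevant product that approximates $(a,g)$, and put $\delta=g_m-g$. Then
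$$|f-t_{\theta_m}|\le n^{-1}+A\sum_{y\in\xi}|\delta(x-y)|.$$
Since $f\le A$, (1.1) shows that the first two factorial moment densities of $\boldsymbol X$ are at most $A^2$ and $A^4$. Therefore

$$I(P_{a,g},t_{\theta_m})\le Cn\big(n^{-2}+\|\delta\|_1^2+\|\delta\|_2^2\big)\le Cn\eta^2.$$

Also $\Delta_m\le Cn\eta^2$. For $v$ in $B_n=[-n^{1/d}/2,\,n^{1/d}/2]^d$, the set $\mathcal X\cap(\mathcal X+v)$ has volume at least $2^{-d}n$. Hence (1.5) gives $\mathbb E\int_{B_n}(g_{\hat m}-g_m)^2\le C\eta^2$. Set $\hat g=g_{\hat m}$ on $B_n$ and $\hat g=1$ elsewhere. The error outside $B_n$ is at most $Cn^{1-2\kappa/d}\le C/n$.

*Lower bound.* Wu's modified logarithmic Sobolev inequality [28] states the following. If $P$ has a positive density with respect to the Poisson law with intensity $a^2$, and $z=f^2/a^2$, then their Kullback–Leibler divergence is at most $a^2\,\mathbb E_P\int(z\log z-z+1)\,d\lambda$. Since $z\log z-z+1\le(z-1)^2$, the moment bounds above give, for $g>0$,

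$$\mathrm{KL}(P_{a,g},P_{a,1})\le Cn\big(\|1-g\|_1^2+\|1-g\|_2^2\big).$$

Divide $[0,1]^d$ into $N^d$ cubes. Let $1-g$ be a sum of smooth bumps of height $\epsilon N^{-\alpha}$ on some of these cubes, together with their mirror images. For small $\epsilon$, these functions belong to the class.

The Varshamov–Gilbert lemma gives at least $2^{N^d/8}$ such functions, including $g=1$, whose mutual squared distances are of order $\epsilon^2N^{-2\alpha}$. The divergences of the corresponding laws from $P_{a,1}$ are at most $Cn\epsilon^2N^{-2\alpha}$. We take $N=\lceil n^{1/(2\alpha+d)}\rceil\vee8$ and $\epsilon$ small, and conclude by [27, Theorem 2.5]. □

## 6. Proof of the maximal inequality

The idea is to write $P$ as a mixture of laws $P_m$, where $P_m$ favours the configurations on which $G_m$ is nearly maximal. Assumption (3.3) applies to each $P_m$, and the terms $\Gamma_m$ pay for the decomposition.

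Each $G_m$ is integrable, because $|G_m(\xi)|\le|G_m(\emptyset)|+B\xi(\mathcal X)$ on $\Omega_0$. By monotone convergence, we may assume that $\mathcal M$ is finite. Put

$$Z(\xi)=\sum_me^{\beta G_m(\xi)-\Delta_m},\qquad w_m(\xi)=\frac{e^{\beta G_m(\xi)-\Delta_m}}{Z(\xi)}.$$

By Jensen's inequality and $\sum_me^{-\Delta_m}\le1$,

$$\max_m\,(\beta G_m-\Delta_m)\le\log Z=\beta\sum_mw_mG_m+\sum_mw_m\log\frac{e^{-\Delta_m}}{w_m}\le\beta\sum_mw_mG_m.\tag{6.1}$$

Let $\pi_m=\mathbb E_Pw_m$ and $P_m=\pi_m^{-1}w_m\cdot P$, which is a law on $\Omega_0$. Write $w_m'(x,\xi)=w_m(\xi+x)$. The definition of the Campbell measure gives $\pi_mM_{P_m}=w'_m\cdot M_P$. Hence, by (1.2),

$$\pi_mI(P_m,t)=\mathbb E_P\int\Big(f\sqrt{w_m'}-t\sqrt{w_m}\Big)^2d\lambda+\int w'_m\,dM_P^\perp.$$

Summing over $m$ and using $\sum_mw_m'=1$, we obtain

$$\sum_m\pi_mI(P_m,t)\le2I(P,t)+2\,\mathbb E_P\int t^2\sum_m\Big(\sqrt{w'_m}-\sqrt{w_m}\Big)^2d\lambda.\tag{6.2}$$

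Fix $x$ and $\xi\in\Omega_0$. The unit vector $(\sqrt{w'_m})_m$ is the normalization of the vector with coordinates $\sqrt{w_m}\,e^{\beta\nabla_xG_m/2}$. Normalizing a vector at most doubles its distance to a given unit vector. Moreover $|\beta\nabla_xG_m|\le1$, and $|e^{z/2}-1|\le|z|$ for $|z|\le1$. Therefore

$$\sum_m\Big(\sqrt{w_m'}-\sqrt{w_m}\Big)^2\le4\beta^2\sum_mw_m(\nabla_xG_m)^2.$$

Inequality (6.2) becomes

$$\sum_m\pi_mI(P_m,t)\le2I(P,t)+8\beta^2\sum_m\pi_m\,\mathbb E_{P_m}\Gamma_m.$$

We finally apply (3.3) to $G_m$ with $Q=P_m$, and sum over $m$:

$$\mathbb E_P\sum_mw_mG_m=\sum_m\pi_m\,\mathbb E_{P_m}G_m\le2K\,I(P,t)+(8K\beta^2-\gamma)\sum_m\pi_m\,\mathbb E_{P_m}\Gamma_m.$$

The last term is nonpositive by the choice of $\beta$, and Theorem 3 follows from (6.1). □
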